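# On the worst-case regret of separable losses for the F-measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much F-measure can be lost by training with a separable loss. Thresholding marginal probabilities at the best level for each input has worst-case regret exactly $1/2$, which answers a question left open by Waegeman et al. (2014). The best guarantee over all separable losses and all deterministic decoders is $2-\sqrt2$, and the fixed threshold $\sqrt2-1$ attains it. Pairwise terms improve the guarantee to $1/2$, and with $m$ labels any further constant improvement requires terms involving $\Omega(\sqrt m)$ labels.

## 1 Introduction

Systems that predict sets of labels, mentions or pixels are often evaluated with the F-measure (or Dice score), but trained with one independent loss per label. Maximizing the expected F-measure is well understood when labels are independent (Lewis, 1995; Jansche, 2007; Dai and Li, 2023), *inter alia*. For general distributions over $m$ labels, $m^2+1$ statistics suffice (Dembczyński et al., 2011; Zhang et al., 2020), and a consistent convex surrogate needs $\Omega(m^2)$ dimensions (Zhang, 2026). Less is known about the size of the error made by simpler methods. Waegeman et al. (2014) showed that wrongly assuming independence can have regret arbitrarily close to $1$. For the best threshold on marginal probabilities, they proved a lower bound that tends to $1/6$ and left the exact value open.

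We settle this question, and then the corresponding question for arbitrary decoders. Our starting point is the argument that Corro (2023) used for the 0-1 loss: a separable loss only learns marginals, so it can be defeated by a distribution whose marginals are misleading. We apply it to several distributions with the same marginals at once, which defeats every decoder, and we prove matching upper bounds. Table 1 summarizes the results.

| Method | F-measure | Jaccard index |
|---|---|---|
| Threshold $1/2$ | $2/3$ | $1/2$ |
| Best threshold for each distribution | $1/2$ | $1/2$ |
| Best separable loss and deterministic decoder | $2-\sqrt2$ | $1/2$ |
| Best randomized rule using single-label marginals | $1/2$ | $1/2$ |
| Best loss of order $2\le r=o(\sqrt m)$, deterministic decoder | $1/2$ | $1/2$ |
| Best loss of order $r=\omega(\sqrt m)$, deterministic decoder | $0$ | $0$ |

*Table 1: Worst-case regret in the limit $m\to\infty$.*

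## 2 Bayes regret

We work in the pointwise setting: the input is fixed, and $p$ denotes the conditional distribution of the output. Outputs $y$ and predictions $h$ are subsets of a set of parts $[m]=\{1,\dots,m\}$, which we identify with binary vectors.

For fixed $\alpha,\gamma\in(0,1]$, the index of Tversky (1977) is:
$$S(h,y)=\frac{|h\cap y|}{D(h,y)},\qquad D(h,y)=|h\cap y|+\alpha|h\setminus y|+\gamma|y\setminus h|,$$
with $S(\emptyset,\emptyset)=1$. The case $\alpha=\gamma=1/2$ is the F-measure:
$$F(h,y)=\frac{2|h\cap y|}{|h|+|y|}.$$
The Jaccard index has $\alpha=\gamma=1$, and the $F_\beta$-measure has $\alpha=1/(1+\beta^2)$ and $\gamma=1-\alpha$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\gamma$.

**Definition 1.** Let $S(h,p)=\mathbb E_{y\sim p}[S(h,y)]$. The *regret* of $h$ is:
$$R(h,p)=\max_{g\subseteq[m]}S(g,p)-S(h,p).$$

The denominator satisfies:
$$\max(\alpha|h|,\gamma|y|)\le D(h,y)\le |h|+\gamma|y|.\tag{1}$$
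In particular, $S(h,y)$ is small when $h$ and $y$ have very different sizes. For $h\ne\emptyset$, let $z_h=|h\cap y|/|h|$ be the precision of $h$. Dropping the last term of $D$ gives:
$$S(h,y)\le\varphi(z_h),\qquad\text{where }\varphi(z)=\frac{z}{\alpha+(1-\alpha)z},\tag{2}$$
with equality if $y\subseteq h$. The function $\varphi$ is increasing and concave on $[0,1]$.

## 3 Losses of bounded order

A model returns scores $w$ in an arbitrary set $W$, and a deterministic decoder $d$ maps them to a prediction.

**Definition 2.** A real-valued surrogate loss has *order* $r$ if it can be written as:
$$\ell(w,y)=\sum_{J\subseteq[m],\ |J|\le r}\ell_J(w,y\cap J).$$

No convexity is assumed. Separable losses, which have one term per part, have order 1. The negative log-likelihood of a conditional random field (CRF; Lafferty et al., 2001) has order $r$ if its factors involve at most $r$ parts, because the log-partition function does not depend on $y$. Linear-chain and fully connected pairwise CRFs therefore have order 2.

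The surrogate risk $\mathbb E_{y\sim p}[\ell(w,y)]$ may have no minimizer. We define the *worst-case regret* of $(\ell,d)$ as the supremum of $\limsup_n R(d(w_n),p)$, over all $p$ and all sequences $w_n$ whose surrogate risk tends to its infimum. Let $\rho_r(m)$ be the infimum of this quantity over all losses of order $r$ and all decoders.

The *marginals up to order $r$* are the numbers $\mu_J=\Pr(J\subseteq y)$ for $|J|\le r$, and we write $\mu_i$ for $\mu_{\{i\}}$. As $p$ varies, they range over a polytope $\mathcal M_r$. Let $V(h,\mu)$ be the maximum of $R(h,p)$ over the distributions with marginals $\mu\in\mathcal M_r$.

**Theorem 1.** $\rho_r(m)=\max_{\mu\in\mathcal M_r}\min_h V(h,\mu)$.

*Proof.* For fixed $g$ and $h$, maximizing $S(g,p)-S(h,p)$ subject to marginals $\mu$ is a linear program. By duality, its value on $\mathcal M_r$ is a minimum of finitely many affine functions of $\mu$. Hence $V(h,\cdot)$ is continuous.

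A loss of order $r$ is a polynomial of degree at most $r$ in $y$. All distributions with marginals $\mu$ thus have the same surrogate risk and the same minimizing sequences. Any such sequence has a subsequence on which $d(w_n)$ is a constant $h$, so the worst-case regret is at least $V(h,\mu)$. This proves the lower bound.

Conversely, take $W=\mathcal M_r$ and:
$$\ell(w,y)=\sum_{|J|\le r}(w_J-\mathbb 1[J\subseteq y])^2,\qquad d(w)\in\arg\min_hV(h,w).$$
The surrogate risk is $\|w-\mu\|^2$ plus a constant, so minimizing sequences converge to $\mu$. By continuity, $R(d(w_n),p)\le V(d(w_n),w_n)+o(1)$. ∎

Note that the last step applies to any rule that maps marginals to predictions. A regret bound proved for exact marginals therefore also holds along minimizing sequences. For $r=1$, the logistic loss followed by a sigmoid can replace the squared loss.

Our lower bounds rest on one construction. Adding many unpredictable parts to an output makes every prediction score poorly on it, and we then say that the output is *masked*. The next lemma shows that marginals of low order need not reveal which outputs are masked.

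**Lemma 1.** Let $r\ge1$, $\varepsilon\in(0,1)$ and $\emptyset\ne K\subseteq[m]$, with $m\ge13|K|r^2/\varepsilon^2$. With every random pair $(y_0,b)$, where $y_0\subseteq K$ and $b\in\{0,1\}$, one can associate a distribution $p$ such that:

1. the marginals of $p$ up to order $r$ depend only on those of $y_0$;
2. $\mu_i=\Pr(i\in y_0)$ for $i\in K$, and $\mu_i\le\varepsilon$ for $i\notin K$;
3. $|S(h,p)-S^\circ(h)|\le(1/\alpha+1/\gamma)\varepsilon$ for all $h\subseteq[m]$, where $S^\circ(h)=\mathbb E[(1-b)S(h,y_0)]$.

The value $b=1$ indicates a masked output. The proof is in Appendix A. In all applications, we take $M=\lceil\varepsilon^{-2}\rceil$, $U=\{2,\dots,M+1\}$ and $K=\{1\}\cup U$.

## 4 Thresholding

**Problem definition.** For $t\in[0,1]$, let $h_t=\{i:\mu_i>t\}$. The threshold may be chosen with full knowledge of $p$, so the quantity of interest is $\sup_p\min_tR(h_t,p)$. For the F-measure, Waegeman et al. (2014) bounded it from below by $1/6-2/(m+4)$. Their example also exploits outputs of different sizes.

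**Decoding.** To bound the regret of the best threshold, we show that a uniformly random threshold is already good enough.

**Theorem 2.** For the F-measure and every distribution $p$:
$$\int_0^1R(h_t,p)\,dt\le\frac12.$$
Moreover, $\sup_p\min_tR(h_t,p)$ tends to $1/2$ as $m\to\infty$.

*Proof.* Fix a competing prediction $g$, and let $\Delta(y)=F(g,y)-\int_0^1F(h_t,y)\,dt$. We show that $\mathbb E[\Delta]\le1/2$.

Suppose first that $g=\emptyset$, and let $\bar\mu=\max_i\mu_i$. Then $\Delta(\emptyset)=\bar\mu$, and $\Delta(y)\le0$ for all other $y$. As $p(\emptyset)\le1-\bar\mu$, we get $\mathbb E[\Delta]\le1/4$.

Now let $k=|g|\ge1$, and define:
$$\psi(n)=\frac n{k+n},\qquad n_t=|h_t\setminus g|,\qquad\theta=\int_0^1\psi(n_t)\,dt.$$
Since $|h_t|+|y|\le k+n_t+|y|\le(k+n_t)(k+|y|)/k$, we have:
$$F(h_t,y)\ge(1-\psi(n_t))\,\frac{2|h_t\cap g\cap y|}{k+|y|}.$$
Part $i$ belongs to $h_t$ exactly when $t<\mu_i$. Integrating over $t$ therefore gives:
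$$\Delta(y)\le\frac{2}{k+|y|}\sum_{i\in g\cap y}c_i,\qquad\text{where }c_i=1-\int_0^{\mu_i}(1-\psi(n_t))\,dt.$$
These coefficients satisfy $0\le c_i\le1-\mu_i+\theta$.

Let $a=|g\cap y|$ and $e=|y\setminus g|$. Then $k+|y|=a+(k+e)\ge2\sqrt{a(k+e)}$. Applying the Cauchy–Schwarz inequality to the sum, which has $a$ terms, gives:
$$\Delta(y)\le\Big(\frac1k\sum_{i\in g\cap y}c_i^2\Big)^{1/2}\big(1-\psi(e)\big)^{1/2}.$$
This also holds when $a=0$. A second application, to the expectation, gives:
$$\mathbb E[\Delta]\le\Big(\frac1k\sum_{i\in g}\mu_ic_i^2\Big)^{1/2}\big(1-\mathbb E[\psi(e)]\big)^{1/2}.\tag{3}$$

We claim that $\mathbb E[\psi(e)]\ge\theta$. This is a standard property of the extension of Lovász (1983), which we check directly. List the parts outside $g$ as $i_1,i_2,\dots$ by nonincreasing marginal, and let $\nu_j=\psi(j)-\psi(j-1)$. The $\nu_j$ are decreasing, so $\psi(e)\ge\sum_j\nu_j\mathbb 1[i_j\in y]$. Hence:
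$$\mathbb E[\psi(e)]\ge\sum_j\nu_j\mu_{i_j}=\int_0^1\sum_{j\le n_t}\nu_j\,dt=\theta.$$

For $i\in g$, let $x=\mu_i+1-\theta\in[0,2]$. Then $\mu_i(1-\theta)\le x^2/4$ and $c_i\le2-x$, so:
$$\mu_i(1-\theta)c_i^2\le\frac{x^2(2-x)^2}{4}\le\frac14.$$
By Equation 3, $\mathbb E[\Delta]\le1/2$.

For the lower bound, apply Lemma 1 with $r=1$. With probability $1/2-\varepsilon$, let $y_0=\{1\}$, unmasked. Otherwise let $y_0=U$, masked. Then $S^\circ(\{1\})=1/2-\varepsilon$. A threshold set that omits part 1 has $S^\circ=0$. One that contains part 1 also contains $U$, so it has $S^\circ=O(1/M)$ by Equation 1. Every threshold thus has regret at least $1/2-O(\varepsilon)$, and we can let $\varepsilon\to0$ as $m\to\infty$. ∎

Note that the value $1/2$ does not depend on how ties are treated. The upper bound never separates parts with equal marginals, and the lower bound holds for every prefix of the sorted list of parts.

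The uniform threshold is also optimal among all randomized rules that use only the $\mu_i$. To see this, apply Lemma 1 once for each $i\in K$. With equal probabilities, let $y_0$ be $\{i\}$, unmasked, or $K\setminus\{i\}$, masked. The resulting distributions have the same marginals of order 1, and the $i$-th one has $S^\circ(\{i\})=1/2$. For any fixed $h$, the average of $S^\circ(h)$ over $i$ is at most $1/(2\alpha|K|)$ by Equation 1. Every randomized rule therefore has expected regret at least $1/2-O(\varepsilon)$ on one of them. Both lower bounds in this section hold for every Tversky index.

## 5 Separable losses

**Problem definition.** We now compute the limit of $\rho_1(m)$. The decoder is deterministic and sees only the marginals, but it is not restricted to thresholding.

**Decoding.** A high threshold may miss a large set of moderately probable parts. A low threshold may dilute a small correct set with such parts. The two errors are balanced at:
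$$t^*=\frac{\sqrt\alpha}{1+\sqrt\alpha}.$$
Since $\alpha+(1-\alpha)t^*=\sqrt\alpha$, we have $\varphi(t^*)=1-t^*$ and $\varphi'(t^*)=1$. The next lemma compares predictions of arbitrary sizes.

**Lemma 2.** Let $h$ and $g$ have sizes $k\ge1$ and $k'\ge1$. For every $y$:
$$(k+k')\big(S(g,y)-S(h,y)\big)\le k'\varphi(z_g)+k(1-z_h).\tag{4}$$
For the F-measure, the last term can be reduced:
$$(k+k')\big(F(g,y)-F(h,y)\big)\le k'\varphi(z_g)+k(1-z_h)^2.\tag{5}$$

*Proof.* Write $z=z_h$, $D=D(h,y)$ and $s=|y|$, so that $S(h,y)=kz/D$. By Equation 2, $k'S(g,y)\le k'\varphi(z_g)$. For Equation 4, it therefore suffices to show:
$$S(g,y)\le(1-z)+z\,\frac{k+k'}{D}.$$
By Equation 1, $S(g,y)D\le k+\gamma s\,S(g,y)\le k+k'$. So $S(g,y)$ is bounded by both $1$ and $(k+k')/D$, and hence by their convex combination.

For Equation 5, let $x=(k+k')/(k+s)$. As $D=(k+s)/2$, it suffices to show:
$$F(g,y)\le(1-z)^2+2zx.$$
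If $s\le k'$, then $x\ge1$ and the right-hand side is at least 1. If $s>k'$, then:
$$(1-x)^2\le\Big(\frac{s-k'}{s}\Big)^2\le\frac{s-k'}{s+k'}\le1-F(g,y).$$
The result follows because $(1-z)^2+2zx=1-(1-x)^2+(1-x-z)^2$. ∎

| Distribution | $y_0$ | Probability | Masked |
|---|---|---|---|
| $p$ | part 1, and each part of $U$ independently with probability $q$ | $1$ | no |
| $p'$ | $\{1\}$ | $1-q$ | no |
| | $\{1\}\cup U$ | $q$ | yes |

*Table 2: Two distributions with the same marginals of order 1.*

**Theorem 3.** For every Tversky index and every $t\in(0,1)$:
$$\sup_pR(h_t,p)\le\max\big(\varphi(t),1-t\big),$$
with equality in the limit $m\to\infty$. The threshold $t^*$ is asymptotically optimal among all losses of order 1 and all decoders:
$$\lim_{m\to\infty}\rho_1(m)=\frac1{1+\sqrt\alpha}.$$

*Proof.* Let $c=\max(\varphi(t),1-t)$. There is a slope $\sigma\in[0,1]$ such that:
$$\varphi(z)\le c+\sigma(z-t)\quad\text{for all }z\in[0,1].\tag{6}$$
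If $t\ge t^*$, this follows from the tangent at $t$. If $t<t^*$, the tangent at $t^*$ gives $\varphi(z)\le1-2t^*+z\le(1-t)+(z-t)$.

The prediction $h=h_t$ maximizes $\Phi(g)=\sum_{i\in g}(\mu_i-t)$, and $\Phi(h)\ge0$. For nonempty $g$, we have $\Phi(g)=|g|\,\mathbb E[z_g-t]$. If $h$ and $g$ are both nonempty, Equations 4 and 6 give:
$$(k+k')\big(S(g,p)-S(h,p)\big)\le k'c+\sigma\Phi(g)+k(1-t)-\Phi(h)\le(k+k')c.$$
If only $h$ is empty, then $\Phi(g)\le0$, so $S(g,p)\le c$ by Equations 2 and 6. If only $g$ is empty, then some marginal exceeds $t$, so $S(g,p)=p(\emptyset)\le1-t$. This proves the upper bounds.

For the lower bounds, fix $q\in(0,1)$, apply Lemma 1 to Table 2 with $r=1$, and let $\varepsilon\to0$.

- Under $p$, the ratio $|y_0|/|K|$ tends to $q$ in probability, so $S^\circ(K)\to\varphi(q)$. By Equation 1, $S^\circ(h)\to0$ uniformly over $|h|\le\sqrt M$.
- Under $p'$, we have $S^\circ(\{1\})=1-q$. By Equation 1, $S^\circ(h)\to0$ uniformly over $|h|>\sqrt M$.

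Every prediction thus has regret at least $\min(\varphi(q),1-q)-o(1)$ under one of the two distributions. Taking $q=t^*$ and applying Theorem 1 gives the limit of $\rho_1(m)$.

Finally, fix $t$ and take $\varepsilon<t$. If $q<t$, then $h_t=\{1\}$, whose regret under $p$ is at least $\varphi(q)-o(1)$. If $q>t$, then $h_t=K$, whose regret under $p'$ is at least $1-q-o(1)$. Letting $q$ tend to $t$ from each side completes the proof. ∎

For the F-measure, the optimal threshold is $\sqrt2-1$ and its worst-case regret is $2-\sqrt2\approx0.586$. For the $F_\beta$-measure, the optimal threshold is $1/(1+\sqrt{1+\beta^2})$. For the Jaccard index, the usual threshold $1/2$ is optimal and has worst-case regret $1/2$.

Note that the threshold $1/2$, which minimizes the Hamming loss, has worst-case F-measure regret $2/3$. Waegeman et al. (2014) state the value $1/2$ for this predictor, but three parts suffice to exceed it. Let $y$ be a uniform singleton with probability $0.6$, and a uniform pair otherwise. All marginals equal $7/15$, so $h_{1/2}=\emptyset$ scores $0$, whereas $\{1,2,3\}$ scores $0.6\cdot0.5+0.4\cdot0.8=0.62$. By Theorem 3, no fixed threshold yields the upper bound of Theorem 2.

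## 6 Higher-order losses

**Problem definition.** A natural remedy for separability is to add terms that involve several parts, as in a CRF. We now study $\rho_r(m)$ for larger $r$.

**Decoding.** Define $\Psi(\emptyset)=0$ and, for $h\ne\emptyset$:
$$\Psi(h)=|h|\Big(\frac12-\mathbb E[(1-z_h)^2]\Big)=\frac{|h|}2-\frac1{|h|}\sum_{i,j\in h}\Pr(i\notin y,\ j\notin y).$$
This function depends only on marginals up to order 2.

**Theorem 4.** Every maximizer of $\Psi$ has F-measure regret at most $1/2$. Hence $\rho_2(m)\le1/2$ for the F-measure.

*Proof.* For the F-measure, $\varphi(z)=2z/(1+z)\le1-(1-z)^2$, because $(1+z)(2-z)\ge2$ on $[0,1]$. Let $h$ maximize $\Psi$. If $h$ and $g$ are nonempty, Equation 5 gives:
$$(k+k')\big(F(g,p)-F(h,p)\big)\le\frac{k'}2+\Psi(g)+\frac k2-\Psi(h)\le\frac{k+k'}2.$$
If only $h$ is empty, then $\Psi(g)\le0$, so $F(g,p)\le1-\mathbb E[(1-z_g)^2]\le1/2$. If only $g$ is empty, then $\Psi(h)\ge0$ gives $F(g,p)=p(\emptyset)\le\mathbb E[(1-z_h)^2]\le1/2$. ∎

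Increasing the order does not improve this constant until $r$ is comparable to $\sqrt m$. The same scale governs approximate inclusion–exclusion (Linial and Nisan, 1990) and polynomial approximation of the OR function (Nisan and Szegedy, 1994). We borrow their use of Chebyshev polynomials.

**Theorem 5.** For every Tversky index and all $r,m\ge1$:
$$\frac12-O\Big(\big(r^2/m\big)^{1/4}\Big)\le\rho_r(m)\le4\Big(1+2\sqrt{\alpha/m}\Big)^{-r}.$$

*Proof.* For the lower bound, let $\varepsilon=(39r^2/m)^{1/4}$. We may assume $\varepsilon<1$, as the claim is otherwise trivial. Then $|K|\le3/\varepsilon^2$, so Lemma 1 applies. Let $y_0$ be $\{1\}$ or $U$ with equal probabilities. Define $p$ by masking only $U$, and $p'$ by masking only $\{1\}$. These distributions have the same marginals up to order $r$.

Under $p$, we have $S^\circ(\{1\})=1/2$, and $S^\circ(h)=O(\varepsilon)$ if $|h|>\sqrt M$. Under $p'$, we have $S^\circ(U)=1/2$, and $S^\circ(h)=O(\varepsilon)$ if $|h|\le\sqrt M$. Theorem 1 gives $\rho_r(m)\ge1/2-O(\varepsilon)$.

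For the upper bound, let $T_r$ be the Chebyshev polynomial of degree $r$. It satisfies $|T_r|\le1$ on $[-1,1]$, and $T_r(1+x)\ge\frac12(1+\sqrt{2x})^r$ for $x\ge0$. Define:
$$Q(x)=\frac{T_r\big(1+2(\alpha-x)/m\big)}{T_r(1+2\alpha/m)},\qquad\eta=2\Big(1+2\sqrt{\alpha/m}\Big)^{-r}.$$
Then $Q(0)=1$, and $|Q|\le\eta$ on $[\alpha,m]$. Set $\widetilde S(\emptyset,y)=Q(|y|)$ and, for $h\ne\emptyset$:
$$\widetilde S(h,y)=|h\cap y|\,\frac{1-Q(D(h,y))}{D(h,y)}.$$
The function $(1-Q(x))/x$ is a polynomial of degree $r-1$. For $h\ne\emptyset$, the denominator $D(h,y)$ is affine in $y$ and lies in $[\alpha,m]$. Hence, for every $h$, the function $\widetilde S(h,\cdot)$ has degree at most $r$ and is within $\eta$ of $S(h,\cdot)$. Its expectation is determined by the marginals up to order $r$, and a prediction that maximizes this expectation has regret at most $2\eta$. ∎

Note that our lower bounds also apply to the mention-level F-measure in named-entity recognition with BIO tags. Take a sentence of $m$ words and represent part $i$ by a one-word mention at position $i$. On these outputs, a loss whose terms each involve at most $r$ tags has order $r$. Predicting longer mentions cannot increase the score.

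## 7 Conclusion

The fact that separable losses learn only marginals determines their exact worst-case cost for the F-measure. The best threshold for each distribution can lose $1/2$, and the best deterministic decoder can lose $2-\sqrt2$. Pairwise terms close the gap between these values, but CRFs of any fixed order do no better.

By contrast, the statistics $\Pr(i\in y,\ |y|=s)$ and $p(\emptyset)$ give zero regret (Dembczyński et al., 2011). In the worst case, letting the loss depend on the size of the output is therefore more useful than adding local interactions.

## Limitations

Our results concern the expected score of each instance. For the F-measure computed from counts pooled over a whole corpus, a suitable threshold is asymptotically optimal (Koyejo et al., 2015). The lower bounds use outputs of very different sizes, which may be rare in real data.

The upper bounds assume that any set of parts can be predicted, so they do not cover structural constraints. We do not give an efficient algorithm for maximizing $\Psi$, and we do not determine the optimal regret of randomized decoders for $r\ge2$.

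## A Masking outputs without changing marginals

We prove Lemma 1. The first step builds two distributions that marginals of low order cannot distinguish, in the sense of Bogdanov et al. (2016). It is a variant of the dual polynomial for OR of Špalek (2008).

*Proof.* Let $A=\lceil4/\varepsilon\rceil+1\le6/\varepsilon$, $n=Ar^2$ and $X=\{1\}\cup\{Aj^2:1\le j\le r\}$. By Lagrange interpolation, every polynomial $f$ of degree at most $r$ satisfies:
$$f(0)=\sum_{x\in X}\lambda_xf(x),\qquad\text{where }\lambda_x=\prod_{x'\in X\setminus\{x\}}\frac{x'}{x'-x}.\tag{7}$$
We have $\lambda_1>0$ and:
$$|\lambda_{Aj^2}|=\frac1{Aj^2-1}\prod_{i\in[r]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac1{Aj^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{(A-1)j^2}.$$
The negative coefficients therefore have total absolute value $\kappa\le4/(A-1)\le\varepsilon$. Writing $\delta_x$ for the point mass at $x$, define:
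$$\pi_0=\frac{\delta_0+\sum_{\lambda_x<0}|\lambda_x|\delta_x}{1+\kappa},\qquad\pi_1=\frac{\sum_{\lambda_x>0}\lambda_x\delta_x}{1+\kappa}.$$
By Equation 7, these are probability distributions on $\{0,\dots,n\}$ with the same first $r$ moments. They satisfy $\pi_0(0)\ge1-\varepsilon$ and $\pi_1(0)=0$.

Choose $n$ disjoint groups of $B=\lceil|K|/\varepsilon\rceil$ parts outside $K$. This is possible because $|K|+nB\le13|K|r^2/\varepsilon^2$. Given $(y_0,b)$, draw $x$ from $\pi_b$, and let $N$ be the union of $x$ distinct groups chosen uniformly. We define $p$ as the distribution of $y=y_0\cup N$. The remaining parts are never selected.

The probability that $N$ contains $j\le r$ specified groups is:
$$\mathbb E_{x\sim\pi_b}\left[\frac{x(x-1)\cdots(x-j+1)}{n(n-1)\cdots(n-j+1)}\right],$$
which does not depend on $b$. For $|J|\le r$, the marginal $\mu_J$ is thus $\Pr(J\cap K\subseteq y_0)$ times a constant that depends only on $J\setminus K$. This proves item 1. A part outside $K$ has the same marginal under both values of $b$, and this marginal is at most $\Pr(N\ne\emptyset\mid b=0)\le\varepsilon$. As $y\cap K=y_0$, item 2 follows.

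For item 3, condition on $(y_0,b)$. If $b=0$, then $y=y_0$ with probability at least $1-\varepsilon$, so the expected score is within $\varepsilon$ of $S(h,y_0)$. If $b=1$, then $|y|\ge B$. The empty prediction scores $0$, and for $h\ne\emptyset$ Equation 1 gives:
$$S(h,y)\le\frac{|K|}{\gamma B}+\frac{|h\cap N|}{\alpha|h|}.$$
The expectation of the right-hand side is at most $\varepsilon/\gamma+\varepsilon/\alpha$. Averaging over $(y_0,b)$ proves item 3. ∎
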